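# The structure of the set of strict minimizers of higher-order in smooth semi-infinite multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the set of strict local minimizers of higher-order for a semi-infinite problem with $p\ge2$ objectives. The data are of class $C^\infty$, the index set is compact and semialgebraic, and the constraints satisfy a local Hölder error bound. No convexity, genericity or reduction ansatz is assumed. We prove that these minimizers, whatever their orders, lie on countably many $C^\infty$ manifolds of dimension at most $p-1$, apart from a set of Hausdorff dimension at most $p-2$. The number $p-2$ cannot be lowered. A set of minimizers satisfying a uniform growth condition is covered by $O(\varepsilon^{1-p})$ balls of radius $\varepsilon$. Up to auxiliary variables, the maps which parametrize such sets are characterized by their rate of approximation by semialgebraic maps. In contrast, every Hölder map occurs if the data have only finitely many derivatives and the dimension of the index set is unrestricted.

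**MSC:** Primary 90C34; 90C29; secondary 90C31; 14P10

**Keywords:** multi-objective optimization; semi-infinite optimization; strict minimizer of higher-order; partial regularity; semialgebraic approximation

## 1 Introduction

A *semi-infinite multi-objective optimization* problem (SIMOP) asks for the minimization of $p$ objectives under a possibly infinite family of inequality constraints. Optimality conditions for its efficient and weakly efficient solutions are available in both the non-smooth and the convex setting (see [1–3]). These conditions test one point at a time and say little about the set formed by the solutions.

A stronger solution concept is the strict minimizer of order $m$, studied by Auslender [4] in the scalar case and carried over to several objectives by Jiménez [5]. Yu [6] obtained Karush-Kuhn-Tucker conditions for such minimizers of SIMOPs and proved their sufficiency under strong convexity of order $m$. A scalar problem has at most countably many strict local minimizers. With $p$ objectives they come in families, and one expects these families to have at most $p-1$ parameters. However, the growth inequality of order $m$ by itself bounds their dimension only by $m(p-1)$, and the multiplier rule may be completely degenerate.

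The expected dimension is known under additional hypotheses. Following Smale [7], stratification theorems were proved for generic smooth objectives on manifolds, possibly with corners (see [8–10]). Other results require a rank condition on the Karush-Kuhn-Tucker system [11] or strong convexity of order two [12]. For semialgebraic data one can use cell decomposition. In semi-infinite optimization, the usual route to smoothness is the *reduction ansatz*, which requires the active indices to be nondegenerate maximizers of the constraint function (see [13]). None of these hypotheses need hold for a given $C^\infty$ problem, whose active indices may form any closed subset of the index set.

In this paper we show that strictness of some finite order can replace all of them. Suppose that the data are $C^\infty$ and that the index set is compact and semialgebraic. Then the strict local minimizers of finite order at which a Hölder error bound holds lie on countably many $C^\infty$ manifolds of dimension at most $p-1$, up to a set of dimension at most $p-2$. Subsets with uniform growth have finite $(p-1)$-dimensional measure. Both facts follow from an approximation property of the solution map. We also prove the converse: every map with this property comes from a smooth SIMOP, once auxiliary variables are allowed.

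The idea of studying maxima of smooth families through semialgebraic approximation is due to Yomdin, whose work [14–16] is the closest to ours in method. The passage from a rate of approximation to regularity outside a small set is modelled on the inverse theorems of Gonchar and Dolzhenko for rational approximation (see [17]). Here the growth inequality allows us to approximate the minimizers themselves, and the approximants are assembled into $C^\infty$ manifolds with an exceptional set of optimal dimension. For finitely many constraints we give a separate argument based on the Jacobian extensions of Thom and Boardman [18], which also underlie deflation methods [19].

Section 2 collects the definitions and the required facts of semialgebraic geometry. Section 3 gives necessary conditions for a set to consist of strict minimizers of higher-order, including the main structure theorem. Section 4 gives matching sufficient conditions and examples on the sharpness of the results.

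## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal H^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension. The least number of balls of radius $\varepsilon$ covering a set $A$ is denoted by $\operatorname{cov}(A,\varepsilon)$. Submanifolds are embedded, but need not be closed or connected. The positive constants $c$ and $C$ may change from line to line. Throughout, $p\ge2$ and $q:=p-1$.

Consider the problem

$$
\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g(x,t)\le0 \text{ for } t\in T,\quad x\in\mathbb R^n,
$$

where $T\subset\mathbb R^d$ is nonempty and compact, and $f,g$ are at least $C^1$. We call (P) *smooth* if $f$ and $g$ are $C^\infty$ on $\mathbb R^n$ and $\mathbb R^n\times\mathbb R^d$, respectively, and $T$ is semialgebraic. This includes finite index sets. It also covers index sets which are compact $C^\infty$ manifolds with corners, since $g$ can then be pulled back to finitely many disjoint cubes.

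Put $G(x):=\max_{t\in T}g(x,t)$, $G_+:=\max\{G,0\}$ and $\Omega:=\{x:G(x)\le0\}$. We also use

$$
\Delta(x,\bar x):=\max_{1\le i\le p}\bigl(f_i(x)-f_i(\bar x)\bigr),\qquad \Phi(x,\bar x):=\max\{\Delta(x,\bar x),G(x)\},
$$

$$
\pi(x):=\bigl(f_1(x)-f_p(x),\dots,f_q(x)-f_p(x)\bigr)\in\mathbb R^q .
$$

**Definition 2.1** (see [5]) A point $\bar x\in\Omega$ is a *strict local minimizer of order* $m\ge1$ for (P) if there exists $c>0$ such that

$$
\Delta(x,\bar x)\ge c\|x-\bar x\|^m\quad\text{for all } x\in\Omega \text{ near } \bar x .
$$

It is a *local weak minimizer* if this holds with $c=0$.

The strict and semi-strict minimizers of order $m$ considered in [6] satisfy this definition.

**Definition 2.2** A point $\bar x\in\Omega$ is *qualified*, with exponent $\gamma\in(0,1]$, if

$$
\operatorname{dist}(x,\Omega)\le C\,G_+(x)^\gamma\quad\text{for all } x \text{ near } \bar x .
$$

As is well known, this holds with $\gamma=1$ under the *extended Mangasarian-Fromovitz constraint qualification* (EMFCQ). The latter asks for a vector $v$ such that $\langle\nabla_xg(\bar x,t),v\rangle<0$ whenever $t\in T$ and $g(\bar x,t)=0$.

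**Definition 2.3** A nonempty set $E\subset\Omega$ is a *uniform set of strict minimizers*, of order $\mu\ge1$, if there exist $c>0$ and a closed ball $B$ containing $E$ in its interior such that

$$
\Phi(x,\bar x)\ge c\|x-\bar x\|^\mu\quad\text{for all } x\in B,\ \bar x\in E. \tag{2.1}
$$

**Lemma 2.1**

(a) *If $\bar x$ is a strict local minimizer of order $m$ and is qualified with exponent $\gamma$, then $\Phi(x,\bar x)\ge c\|x-\bar x\|^{m/\gamma}$ near $\bar x$. Hence the qualified strict local minimizers of all finite orders are covered by countably many uniform sets.*

(b) *On a uniform set $E$ of order $\mu$, the map $\pi$ is injective and its inverse is Hölder continuous with exponent $1/\mu$.*

*Proof* (a) For $x$ near $\bar x$, put $w=\max\{\Phi(x,\bar x),0\}\le1$ and let $x'$ be a nearest point of $\Omega$ to $x$. Then $\|x-x'\|\le Cw^\gamma$. Since $f$ is locally Lipschitz,

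$$
c\|x'-\bar x\|^m\le\Delta(x',\bar x)\le w+Cw^\gamma .
$$

Thus $\|x-\bar x\|\le Cw^{\gamma/m}$, which gives the inequality. For the second assertion, take $B$ with rational center and radius, $c$ rational and $\mu$ an integer in (2.1).

(b) Let $x\ne\bar x$ belong to $E$, labelled so that $f_p(x)\le f_p(\bar x)$. Since $G(x)\le0$, we have $c\|x-\bar x\|^\mu\le\Delta(x,\bar x)\le\|\pi(x)-\pi(\bar x)\|$. $\square$

We call $(\pi|_E)^{-1}:\pi(E)\to E$ the *solution map* of $E$. Part (b) gives only the bound $\dim_HE\le\mu q$.

A semialgebraic set has *complexity at most* $L$, where $L\ge2$, if it is a Boolean combination of sign conditions on at most $L$ real polynomials of degree at most $L$. The complexity of a map is that of its graph. Semialgebraic maps are not assumed to be continuous.

**Lemma 2.2** *The following statements hold, with exponents $b$ depending only on the dimensions of the spaces, on the formula in* (a), *and on $r$ in* (d).

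(a) *A set defined by a fixed first-order formula from real constants and sets of complexity at most $L$ has complexity at most $L^b$. It has at most $L^b$ connected components.*

(b) *A map $u:\mathbb R^q\to\mathbb R^\ell$ of complexity at most $L$ is analytic outside a closed semialgebraic set of dimension at most $q-1$ and complexity at most $L^b$.*

(c) *Let $A$ have complexity at most $L$ and dimension at most $s$, and lie in a fixed ball. Then, for $0<\varepsilon\le1$,*

$$
\mathcal H^s(A)\le CL^b,\qquad \operatorname{cov}(A,\varepsilon)\le C\bigl(\mathcal H^s(A)\varepsilon^{-s}+L^b\varepsilon^{1-s}\bigr),
$$

*where $C$ depends only on the ball and the dimensions.*

(d) *A nonempty set $A\subset[0,1]^N$ of complexity at most $L$ is the union of the images of at most $L^b$ maps $\varphi:(0,1)^N\to A$ of class $C^r$ whose components satisfy $|\partial^\beta\varphi^i|\le\beta!$ for $|\beta|\le r$.*

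*Proof* Part (a) is effective quantifier elimination together with the standard bound on the number of components (see [20], Chapters 7 and 14). Part (d) is the Yomdin-Gromov lemma with polynomial dependence on the complexity (see [21]).

For (b), the graph of a component of $u$ has empty interior. It therefore lies in the zero set of a nonzero square-free polynomial $R(z,w)$ of degree at most $L^2$. Remove the zeros of the resultant of $R$ and $\partial_wR$, and the closure of the set of discontinuities of $u$. The implicit function theorem applies at all remaining points.

For (c), we may assume that $A$ is closed. We use the inequality $\operatorname{cov}(A,\varepsilon)\le C\sum_iV_i(A)\varepsilon^{-i}$ (see [16], Chapter 3). Here the Vitushkin variation $V_i(A)$ is the integral, over affine subspaces of codimension $i$, of the number of components of their intersection with $A$. We have $V_i(A)=0$ for $i>s$, and $V_i(A)\le CL^b$ by (a). By the Cauchy-Crofton formula, $V_s(A)$ is a constant multiple of $\mathcal H^s(A)$. $\square$

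Part (a) applies in particular to images, boundaries, lexicographically least minimizers and partial derivatives of a fixed order.

A sequence of positive numbers $\delta_j$ is said to *decrease rapidly* if $\delta_j=O(2^{-jk})$ for every $k$.

**Definition 2.4** Let $D\subset\mathbb R^q$ be nonempty and bounded. A map $h:D\to\mathbb R^\ell$ is *rapidly approximable* if there exist $a,C>0$, $\alpha\in(0,1]$, a rapidly decreasing sequence $\delta_j$, and semialgebraic maps $h_j:\mathbb R^q\to\mathbb R^\ell$ of complexity at most $2^{aj}$, such that

$$
\|h_j(z)-h(y)\|\le\delta_j+C\|z-y\|^\alpha\quad\text{for all } y\in D,\ z\in\mathbb R^q,\ j\ge1. \tag{2.2}
$$

Such a map is Hölder continuous with exponent $\alpha$, and hence bounded. If $D$ is a closed cube, the definition says that $h$ is Hölder continuous and that its uniform distance from the maps of complexity at most $L$ tends to zero faster than every power of $1/L$.

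## 3 Necessary conditions

We first show that solution maps of smooth problems are rapidly approximable. We then derive the geometric consequences of this property.

**Lemma 3.1** *If* (P) *is smooth, then the solution map of every uniform set of strict minimizers is rapidly approximable.*

*Proof* Let $E$ and $B$ be as in Definition 2.3. By the multivariate Jackson theorem, a $C^k$ function on a cube can be approximated by polynomials of degree $L$ with uniform error $O(L^{-k})$ (see [22]). Hence there are polynomials $f_i^j,g^j$ of degree at most $2^j$ and a rapidly decreasing sequence $\eta_j$ such that

$$
|f_i^j-f_i|\le\eta_j\ \text{ on } B,\qquad |g^j-g|\le\eta_j\ \text{ on } B\times T .
$$

For $z\in\mathbb R^q$, put $z_p=0$ and define

$$
\varphi_j(x,z):=\max_{1\le i\le p}\bigl(f_i^j(x)-z_i\bigr),\qquad
\Omega_j:=\{x\in B: g^j(x,t)\le\eta_j\text{ for all } t\in T\}.
$$

The set $\Omega_j$ is compact and contains $\Omega\cap B$, and $G\le2\eta_j$ on $\Omega_j$. Let $\tau_j(z)$ be the minimum of $\varphi_j(\cdot,z)$ on $\Omega_j$, and let $h_j(z)$ be the lexicographically least minimizer. By Lemma 2.2(a), both maps have complexity at most $2^{aj}$ for some $a$.

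Let $\bar x\in\Omega\cap B$ and $y=\pi(\bar x)$. For every $x\in B$,

$$
|\varphi_j(x,z)-f_p(\bar x)-\Delta(x,\bar x)|\le\eta_j+\|z-y\| .
$$

Applying this at $x=h_j(z)$ and at $x=\bar x\in\Omega_j$, we get

$$
\Delta(h_j(z),\bar x)-\eta_j-\|z-y\|\ \le\ \tau_j(z)-f_p(\bar x)\ \le\ \eta_j+\|z-y\|. \tag{3.1}
$$

Therefore $\Phi(h_j(z),\bar x)\le2\eta_j+2\|z-y\|$. If $\bar x\in E$, then (2.1) yields

$$
\|h_j(z)-\bar x\|\le(2\eta_j/c)^{1/\mu}+(2/c)^{1/\mu}\|z-y\|^{1/\mu},
$$

which is (2.2). $\square$

**Proposition 3.1** *Let $D\subset\mathbb R^q$ and let $h:D\to\mathbb R^\ell$ be rapidly approximable.*

(a) *We have $\operatorname{cov}(h(D),\varepsilon)\le C\varepsilon^{-q}$ for $0<\varepsilon\le1$.*

(b) *There exist a set $D_0\subset D$ with $\dim_Hh(D_0)\le q-1$ and countably many $C^\infty$ maps $H_l$, defined on open subsets of $\mathbb R^q$, with the following property. For each $y\in D\setminus D_0$ there is an $l$ such that $H_l(y)=h(y)$ and, for every $k$,*

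$$
h(z)-H_l(z)=O(\|z-y\|^k)\quad\text{as } z\to y,\ z\in D. \tag{3.2}
$$

*Proof* Put $h_0=0$, $\omega_1=\delta_1+\sup_D\|h\|$ and $\omega_j=\delta_j+\delta_{j-1}$ for $j\ge2$. The sequence $\omega_j$ decreases rapidly. By (2.2), each of the sets

$$
W_j:=\{z\in\mathbb R^q:\|h_j(z)-h_{j-1}(z)\|\le\omega_j\}
$$

contains $D$. Define $u_j=h_j-h_{j-1}$ on $W_j$ and $u_j=0$ elsewhere. Then

$$
\|u_j\|\le\omega_j\ \text{ on }\mathbb R^q,\qquad h=\sum_{j\ge1}u_j\ \text{ on } D. \tag{3.3}
$$

By Lemma 2.2(b), there is a closed semialgebraic set $\Sigma_j$ of dimension at most $q-1$ outside which $u_1,\dots,u_j$ are analytic. After increasing $a$, the map $u_j$ and the sets $\Sigma_j$ and $W_1\cap\dots\cap W_j$ have complexity at most $2^{aj}$. We shall increase $a$ finitely many more times.

(a) Let $A_J=h_J(W_1\cap\dots\cap W_J)$. Every point of $h(D)$ is within $\delta_J$ of $A_J$. Moreover, $A_J$ lies in the image of $u_1+\dots+u_J$, and hence in a ball independent of $J$. We claim that

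$$
\sup_J\mathcal H^q(A_J)<\infty. \tag{3.4}
$$

Fix components $i_1<\dots<i_q$ and indices $j_1,\dots,j_q\le J$. The map $U=(u_{j_1}^{i_1},\dots,u_{j_q}^{i_q})$ takes its values in a box of volume $\prod_\nu2\omega_{j_\nu}$. A point outside $\Sigma_J$ at which $\det DU\ne0$ is isolated in its fibre. By Lemma 2.2(a), a fibre contains at most $2^{a\max_\nu j_\nu}$ such points. The area formula gives

$$
\int_{\mathbb R^q\setminus\Sigma_J}|\det DU|\le\prod_{\nu=1}^q2^{aj_\nu+1}\omega_{j_\nu}.
$$

The $q$-dimensional Jacobian of $u_1+\dots+u_J$ is at most the sum of the absolute values of its $q\times q$ minors, and each minor is multilinear in its rows. The image of $\Sigma_J$ is semialgebraic of dimension less than $q$. A second use of the area formula therefore gives

$$
\mathcal H^q(A_J)\le\binom{\ell}{q}\Bigl(\sum_{j\ge1}2^{aj+1}\omega_j\Bigr)^q,
$$

which proves (3.4).

By Lemma 2.2(c), we now have $\operatorname{cov}(A_J,\varepsilon)\le C(\varepsilon^{-q}+2^{aJ}\varepsilon^{1-q})$. Take $J=\lfloor a^{-1}\log_2(1/\varepsilon)\rfloor$. For small $\varepsilon$, rapid decrease gives $\delta_J\le\varepsilon$, and so $\operatorname{cov}(h(D),2\varepsilon)\le C\varepsilon^{-q}$.

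(b) We divide the argument into three steps.

*Step 1: smoothing one term.* Fix $k\ge1$ and $j$ with $\omega_j<1$, and put $r=\omega_j^{1/(4k)}$. For each component $i$ and each multi-index $\beta$ with $1\le|\beta|\le k$, consider the open set

$$
O_{i\beta}:=\{z\notin\Sigma_j:|\partial^\beta u_j^i(z)|>(2k/r)^k\omega_j\}.
$$

This set contains no closed ball of radius $r$. Indeed, at the center of such a ball, the mixed finite difference of $u_j^i$ of order $\beta$ and step $r/k$ would equal $(r/k)^{|\beta|}\partial^\beta u_j^i(\xi)$ for some $\xi$ in the ball. By (3.3) its absolute value is at most $2^{|\beta|}\omega_j$, which contradicts $\xi\in O_{i\beta}$.

Let $Z$ be the union of $\Sigma_j$ and the boundaries of all the sets $O_{i\beta}$. It is closed and semialgebraic, of dimension at most $q-1$. Its complexity is at most $2^{a_kj}$, with $a_k$ independent of $j$. By the preceding paragraph, a point at distance more than $r$ from $Z$ belongs to none of the sets $O_{i\beta}$.

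Mollify the indicator function of $\{\operatorname{dist}(\cdot,Z)>3r\}$ at scale $r$. This gives a $C^\infty$ function $\chi$ with values in $[0,1]$, which vanishes where $\operatorname{dist}(\cdot,Z)\le2r$ and equals $1$ where $\operatorname{dist}(\cdot,Z)>4r$. Its derivatives up to order $k$ are bounded by $C_kr^{-k}$. Consequently $\chi u_j\in C^\infty(\mathbb R^q)$ and

$$
\|\chi u_j\|_{C^k}\le C_k\omega_jr^{-2k}=C_k\omega_j^{1/2}. \tag{3.5}
$$

Put $F=\{y\in D:\operatorname{dist}(y,Z)\le5r\}$. Since $\delta_j\le r\le1$, inequality (2.2) shows that $h(F)$ lies within $Cr^\alpha$ of $h_j(Z)$. The latter set is semialgebraic of dimension at most $q-1$. Only its part in a fixed ball is relevant, because $h$ is bounded. By Lemma 2.2(a) and (c), after increasing $a_k$,

$$
\operatorname{cov}\bigl(h(F),Cr^\alpha\bigr)\le2^{a_kj}\,r^{-\alpha(q-1)}, \tag{3.6}
$$

where $C$ is independent of $j$ and $k$.

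*Step 2: the exceptional set.* For each fixed $k$, the inequalities

$$
\omega_j<1,\qquad C_k\omega_j^{1/2}\le2^{-j},\qquad 2^{a_kj}\omega_j^{1/(4k^2)}\le2^{-j} \tag{3.7}
$$

hold for all large $j$. We can therefore choose $j_0$ and integers $k_j\to\infty$ such that (3.7) holds with $k=k_j$ for all $j\ge j_0$. Let $r_j,Z_j,\chi_j,F_j$ be the objects of Step 1 for this choice. Let $D_0$ be the set of points which belong to infinitely many $F_j$.

Fix $\theta>0$. For large $j$ we have $\alpha\theta\ge1/k_j$. The sum of the $(q-1+\theta)$th powers of the radii in the covering (3.6) is then at most

$$
C\,2^{a_{k_j}j}r_j^{\alpha\theta}\le C\,2^{a_{k_j}j}r_j^{1/k_j}\le C\,2^{-j}.
$$

Since $h(D_0)\subset\bigcup_{j\ge J}h(F_j)$ for every $J\ge j_0$, we obtain $\mathcal H^{q-1+\theta}(h(D_0))=0$. Hence $\dim_Hh(D_0)\le q-1$.

*Step 3: the smooth maps.* For $l\ge j_0$, define

$$
H_l:=\sum_{j<l}u_j+\sum_{j\ge l}\chi_ju_j\quad\text{on }\mathbb R^q\setminus\Sigma_l .
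$$

By (3.5) and (3.7), the series converges in every $C^k$ norm. Thus $H_l$ is $C^\infty$.

Given $y\in D\setminus D_0$, choose $l\ge j_0$ such that $\operatorname{dist}(y,Z_j)>5r_j$ for all $j\ge l$. In particular, $y\notin\Sigma_l$. If $j\ge l$ and $\chi_j(z)\ne1$, then $\|z-y\|>r_j$. For $z\in D\setminus\Sigma_l$ and every $k\ge1$, it follows from (3.3) that

$$
\|h(z)-H_l(z)\|\le\sum_{j\ge l,\ r_j<\|z-y\|}\omega_j\le\|z-y\|^k\sum_{j\ge l}\omega_jr_j^{-k}.
$$

The last series converges, because $\omega_jr_j^{-k}\le\omega_j^{3/4}$ once $k_j\ge k$. This proves $H_l(y)=h(y)$ and (3.2). $\square$

We can now prove the main result.

**Theorem 3.1** (Structure of strict minimizers) *Let* (P) *be smooth.*

(a) *Every uniform set $E$ of strict minimizers satisfies $\operatorname{cov}(E,\varepsilon)\le C\varepsilon^{1-p}$ for $0<\varepsilon\le1$. In particular, $\mathcal H^{p-1}(E)<\infty$.*

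(b) *For every such $E$ there exist a set $E_0$ with $\dim_HE_0\le p-2$ and countably many $C^\infty$ submanifolds of dimension at most $p-1$, on each of which $f$ is an immersion, with the following property. Each $\bar x\in E\setminus E_0$ lies on one of these manifolds $M$ for which, for every $k$,*

$$
\operatorname{dist}(x,M)=O(\|x-\bar x\|^k)\quad\text{as } x\to\bar x,\ x\in E .
$$

(c) *The set of all qualified strict local minimizers of finite order is covered by countably many $C^\infty$ submanifolds of dimension at most $p-1$ and a set of Hausdorff dimension at most $p-2$.*

*Proof* By Lemma 3.1, Proposition 3.1 applies to the solution map $h$ of $E$. This gives (a).

For (b), put $E_0=h(D_0)$. Let $\bar x\in E\setminus E_0$, take the map $H_l$ associated with $y=\pi(\bar x)$, and define

$$
\Psi_l(x):=x-H_l(\pi(x)).
$$

This is a $C^\infty$ map on an open set containing $\bar x$, and $\Psi_l(\bar x)=0$. Every $v\in\ker D\Psi_l(\bar x)$ satisfies $v=DH_l(y)D\pi(\bar x)v$. Hence this kernel has dimension at most $q$, and $Df(\bar x)$ is injective on it.

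Choose a set $I$ of components of $\Psi_l$ whose gradients at $\bar x$ form a basis of the row space of $D\Psi_l(\bar x)$. Let $M_{l,I}$ be the set of points at which these components vanish, their gradients are independent, and $Df$ is injective on the common kernel of their differentials. It is a $C^\infty$ submanifold of dimension at most $q$ containing $\bar x$, and $f$ is an immersion on it. There are only countably many pairs $(l,I)$. For $x\in E$ near $\bar x$, (3.2) gives

$$
\operatorname{dist}(x,M_{l,I})\le C\|\Psi_l(x)\|=C\|h(\pi(x))-H_l(\pi(x))\|=O(\|x-\bar x\|^k).
$$

Finally, (c) follows from (b) and Lemma 2.1(a). $\square$

Under a uniform version of the strong convexity used in [6], the theorem describes the whole solution set.

**Corollary 3.1** *Let* (P) *be smooth. Suppose that each $g(\cdot,t)$, $t\in T$, is convex, that $\Omega$ is bounded, and that $G(x^0)<0$ for some $x^0$. Suppose also that, for some $m\ge2$ and $c>0$,*

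$$
f_i(x)\ge f_i(x')+\langle\nabla f_i(x'),x-x'\rangle+c\|x-x'\|^m\quad\text{for all } x,x'\in\Omega,\ 1\le i\le p .
$$

*Then Theorem* 3.1(a) *and* (b) *hold for the set $E$ of all weakly efficient solutions.*

*Proof* Each $\bar x\in E$ minimizes a convex combination of the $f_i$ on $\Omega$. Hence $\Delta(x,\bar x)\ge c\|x-\bar x\|^m$ for all $x\in\Omega$. Let $B$ be a ball containing $\Omega$ in its interior. Moving from $x\in B$ towards $x^0$ shows that

$$
\operatorname{dist}(x,\Omega)\le\operatorname{diam}(B)\,G_+(x)/|G(x^0)|.
$$

The proof of Lemma 2.1(a) now gives (2.1) on $B$ with $\mu=m$ and a constant independent of $\bar x$. $\square$

In the objective space no strictness is needed.

**Theorem 3.2** *Let* (P) *be smooth. The set of values $f(\bar x)$ at qualified local weak minimizers is covered by countably many $C^\infty$ hypersurfaces of $\mathbb R^p$ and a set of Hausdorff dimension at most $p-2$.*

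*Proof* Comparison with a nearest feasible point shows that each such minimizer belongs to one of the countably many sets

$$
E'=\{\bar x\in\Omega\cap B:\Delta(x,\bar x)\ge-\nu\,G_+(x)^{1/\nu}\text{ for all } x\in B\},
$$

where $B$ is a rational ball and $\nu$ is a positive integer. Construct $\tau_j$ on $B$ as in Lemma 3.1. For $\bar x\in E'$, (3.1) gives

$$
|\tau_j(z)-f_p(\bar x)|\le\eta_j+\nu(2\eta_j)^{1/\nu}+\|z-\pi(\bar x)\| .
$$

Thus $f_p(\bar x)$ is a function $\tau$ of $\pi(\bar x)$ on $E'$, and $y\mapsto(y,\tau(y))$ is rapidly approximable. By Proposition 3.1(b), the graph of $\tau$ is covered by the graphs of the last components of the maps $H_l$ and a set of dimension at most $q-1$. The conclusion follows because $f$ and $(\pi,f_p)$ differ by a linear isomorphism of $\mathbb R^p$. $\square$

For finitely many constraints with a Lipschitz error bound, there is no exceptional set and the manifolds have explicit equations. Suppose that $T$ is finite and that the data are $C^m$, where $m\ge1$ is an integer. Put $\mathcal P_0=\{g(\cdot,t):t\in T\}$. For $j<m$, obtain $\mathcal P_{j+1}$ by adding to $\mathcal P_j$ all minors of the Jacobian matrix of the family $\{f_1,\dots,f_p\}\cup\mathcal P_j$. Each $\mathcal P_j$ is a finite family of $C^{m-j}$ functions.

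**Theorem 3.3** *Let $T$ be finite, let the data be $C^m$, and let $n\ge p$. If $\bar x$ is a strict local minimizer of order $m$ and is qualified with exponent $1$, then some $n-p+1$ functions of $\mathcal P_{m-1}$ vanish at $\bar x$ and have linearly independent gradients there. Consequently, all such minimizers lie on finitely many $C^1$ submanifolds of dimension $p-1$. These are $C^\infty$ if the data are.*

*Proof* Let $\mathcal V_j$ consist of the functions $f_i-f_i(\bar x)$ and the members of $\mathcal P_j$ which vanish at $\bar x$. Choose functions $\varphi_1,\varphi_2,\dots$ and integers $n_0\le\dots\le n_{m-1}$ so that $\varphi_1,\dots,\varphi_{n_j}$ belong to $\mathcal V_j$ and their gradients at $\bar x$ form a basis of $\operatorname{span}\{\nabla\varphi(\bar x):\varphi\in\mathcal V_j\}$.

Suppose that $n_{m-1}<n$. Then all the chosen functions vanish on a $C^1$ curve $x(s)$ with $x(0)=\bar x$ and $x'(0)\ne0$. We prove by downward induction on $j$ that

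$$
\varphi(x(s))=o(|s|^{m-j})\quad\text{for all }\varphi\in\mathcal V_j. \tag{3.8}
$$

For $j=m$ this is continuity. Let $j<m$ and $\varphi\in\mathcal V_j$. The maximal minors of the matrix with rows $\nabla\varphi_1,\dots,\nabla\varphi_{n_j},\nabla\varphi$ vanish at $\bar x$. They are identically zero or belong, up to sign, to $\mathcal V_{j+1}$. Hence they are $o(|s|^{m-j-1})$ along the curve. The first $n_j$ rows are independent at $\bar x$, so the distance of $\nabla\varphi(x(s))$ from their span is also $o(|s|^{m-j-1})$. Since $x'(s)$ is orthogonal to this span, $(\varphi\circ x)'(s)=o(|s|^{m-j-1})$. Integration gives (3.8).

The case $j=0$ yields $\Phi(x(s),\bar x)\le o(|s|^m)$, contrary to Lemma 2.1(a). Thus $n_{m-1}=n$. This means that $Df(\bar x)$ is injective on

$$
Y:=\{v:\langle\nabla\varphi(\bar x),v\rangle=0\text{ for all }\varphi\in\mathcal P_{m-1}\text{ with }\varphi(\bar x)=0\}.
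$$

If $\dim Y=p$, some $v\in Y$ satisfies $Df(\bar x)v=(-1,\dots,-1)$. Since $G_+(\bar x+sv)=o(s)$, the error bound provides feasible points $\bar x+sv+o(s)$. For small $s>0$ they improve every objective, which is impossible. Hence $\dim Y\le p-1$, and the first assertion follows.

For the second, take the regular parts of the common zero sets of all $(n-p+1)$-tuples from $\mathcal P_{m-1}$. $\square$

## 4 Sufficient conditions

In this section we construct problems with prescribed strict minimizers. For $z\in\mathbb R^q$ and $s\in\mathbb R$, define the linear map

$$
\Lambda(z,s):=(z_1,\dots,z_q,0)+\Bigl(s-\frac1p\sum_{i=1}^qz_i\Bigr)(1,\dots,1).
$$

It satisfies $\Lambda_i-\Lambda_p=z_i$ and $\sum_i\Lambda_i=ps$. If $s\ge0$ and all $\Lambda_i(z,s)\le0$, then $(z,s)=0$. By homogeneity and compactness,

$$
\max\{\Lambda_1(z,s),\dots,\Lambda_p(z,s),-s\}\ge c(\|z\|+|s|). \tag{4.1}
$$

**Theorem 4.1** (Realization) *Let $D\subset\mathbb R^q$ be nonempty and bounded, and let $h:D\to\mathbb R^\ell$. Write $x=(z,\xi,s)\in\mathbb R^q\times\mathbb R^\ell\times\mathbb R$, and put*

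$$
f(x)=\Lambda(z,s),\qquad E=\{(y,h(y),0):y\in D\}.
$$

(a) *If $h$ is rapidly approximable, with exponent $\alpha$ in* (2.2), *then there is a $C^\infty$ function $g$ with index set $T=[0,1]^{q+\ell}$ for which $E$ is a uniform set of strict minimizers of order $3/\alpha$.*

(b) *If $h$ is only Hölder continuous with exponent $\alpha\in(0,1]$, and $k\ge1$ is an integer, then the same conclusion holds with $g$ of class $C^k$ and $T=[0,1]^{k(q+\ell)+1}$.*

*In both cases $g$ is a polynomial of degree at most two in $x$, and EMFCQ holds at every feasible point.*

*Proof* Put $N=q+\ell$ and $w=(z,\xi)$, let $d$ be the dimension of $T$, and let $\Gamma\subset\mathbb R^N$ be the graph of $h$. Take a ball $B$ containing $E$ in its interior, and a cube $K\subset\mathbb R^N$ containing the projection of $B$.

In case (a), let $j(i)$ be the least $j$ with $\delta_j\le2^{-i}$, and let $\Gamma_i$ be the graph of $h_{j(i)}$. Rapid decrease implies $j(i)=o(i)$. In case (b), let every $\Gamma_i$ be the graph of a fixed $\alpha$-Hölder extension of $h$ to $\mathbb R^q$. In both cases $\Gamma$ lies within $2^{-i}$ of $\Gamma_i$, and

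$$
\|\xi'-h(y)\|\le2^{-i}+C\|z'-y\|^\alpha\quad\text{for all }(z',\xi')\in\Gamma_i,\ y\in D. \tag{4.2}
$$

Define

$$
A_i:=\{w\in K:\operatorname{dist}(w,\Gamma_i)\ge3\cdot2^{-i}\},\qquad i\ge1.
$$

Empty sets $A_i$ are omitted from the construction below.

*Step 1: parametrizing $A_i$.* We choose integers $r_i\to\infty$ and $C^\infty$ maps $\psi_{il}:\mathbb R^d\to\mathbb R^N$, $1\le l\le L_i$, with three properties:

(i) all values of $\psi_{il}$ lie within $2^{-i-1}$ of $A_i$;

(ii) each point of $A_i$ lies within $2^{-i-1}$ of one of the sets $\psi_{il}([-2,2]^d)$;

(iii) $\|\psi_{il}\|_{C^r}\le C_r$ for $r\le r_i$, with $C_r$ independent of $i$ and $l$.

In case (b), use constant maps whose values form a $2^{-i-1}$-net of $A_i$. This is possible with $L_i\le C2^{iN}$.

In case (a), the set $A_i$ has complexity $2^{o(i)}$. Apply Lemma 2.2(d), after rescaling $K$, with $r=r_i$. If $r_i\to\infty$ slowly enough, the number of maps is $L_i=2^{o(i)}$. Compose each map with

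$$
u\mapsto\bigl(\tfrac12+(\tfrac12-\eta)\sin u_\nu\bigr)_{\nu=1}^N
$$

and mollify the result. For sufficiently small $\eta>0$ and mollification radius, (i)–(iii) hold.

*Step 2: the constraint.* Since $\sum_i(2i^2)^{-1}<1$, the cube $T$ contains disjoint cubes of side $(2i^2)^{-1}$, $i\ge1$. Subdividing them, we obtain cubes $Q_{il}$, $1\le l\le L_i$, with disjoint interiors and side

$$
\sigma_i=\bigl(2i^2\lceil L_i^{1/d}\rceil\bigr)^{-1}.
$$

Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ with compact support in $(-3,3)^d$ which equals $1$ on $[-2,2]^d$. For $t\in Q_{il}$, let $u\in[-3,3]^d$ be the corresponding point under translation and dilation, and put

$$
R(w,t):=2^{-i}\chi(u)\bigl(4^{-i}-\|w-\psi_{il}(u)\|^2\bigr).
$$

Put $R(w,t)=0$ for all other $t\in\mathbb R^d$, and define $g(x,t):=R(w,t)-s$.

Regard $R$ as a polynomial in $w$. The contribution of the cubes $Q_{i1},\dots,Q_{iL_i}$ to each coefficient is a compactly supported $C^\infty$ function of $t$. For $r\le r_i$, its $C^r$ norm is at most $C_r2^{-i}\sigma_i^{-r}$. In case (a), $\sigma_i^{-1}=2^{o(i)}$, so these bounds are summable for every $r$. In case (b), the bound for $r=k$ is at most $Ci^{2k}2^{-i(1-kN/d)}$, which is summable because $d>kN$. Thus $g$ has the stated smoothness. EMFCQ holds because $\partial g/\partial s=-1$.

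*Step 3: the growth inequality.* Let $\rho(w)=\max_{t\in T}R(w,t)\ge0$, so that $G(x)=\rho(w)-s$. By (i), every value of $\psi_{il}$ is at distance more than $2^{-i}$ from $\Gamma$. Hence $\rho=0$ on $\Gamma$, and $E\subset\Omega$. By (ii),

$$
\rho\ge\tfrac34\,8^{-i}\quad\text{on } A_i. \tag{4.3}
$$

Let $x\in B$ and $\bar x=(y,h(y),0)\in E$, and write $\Phi=\Phi(x,\bar x)$. Since $G(x)\ge-s$, inequality (4.1) gives

$$
\|z-y\|+|s|\le C\Phi,\qquad \rho(w)\le\Phi+|s|\le C_1\Phi .
$$

If $C_1\Phi<\frac34 8^{-i}$, then $w\notin A_i$ by (4.3), and so $\operatorname{dist}(w,\Gamma_i)<3\cdot2^{-i}$. It follows from (4.2) that

$$
\|\xi-h(y)\|\le4\cdot2^{-i}+C\bigl(\|z-y\|+3\cdot2^{-i}\bigr)^\alpha .
$$

For small $\Phi>0$ take the largest admissible $i$, and for $\Phi=0$ let $i\to\infty$. We obtain $\|x-\bar x\|\le C\Phi^{\alpha/3}$. For the remaining values of $\Phi$ this inequality holds because $B$ is bounded. This proves (2.1) with $\mu=3/\alpha$. $\square$

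In this construction $\pi(x)=z$. Combining Theorem 4.1(a) with Lemma 3.1 gives the following characterization.

**Corollary 4.1** *A map on a nonempty bounded subset of $\mathbb R^{p-1}$ is rapidly approximable if and only if it is a coordinate projection of the solution map of a uniform set of strict minimizers for some smooth problem with $p$ objectives.*

**Remark 4.1** By Assouad's theorem [23], for $0<\alpha<1$ there is a map $e_\alpha$ from $[0,1]^q$ into some Euclidean space such that

$$
c\|y-y'\|^\alpha\le\|e_\alpha(y)-e_\alpha(y')\|\le C\|y-y'\|^\alpha .
$$

Its image has Hausdorff dimension $q/\alpha>q$. Theorem 4.1(b) with $h=e_\alpha$ shows that no finite degree of smoothness suffices in Theorem 3.1 for all index dimensions, even when $n$, $p$ and the order are kept fixed. We may also replace $T$ by the compact set of coefficient vectors of the polynomials $R(\cdot,t)$. Hence Theorem 3.1 fails for arbitrary compact index sets, even with polynomial data.

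**Example 4.1** (The dimension $p-2$ is optimal) Let $\{s_i\}$ be dense in $[0,1]$, and put

$$
h(y)=\sum_{i\ge1}2^{-i}|y_1-s_i|,\qquad y\in[0,1]^q .
$$

The sum of the first $2^j$ terms has complexity $O(2^j)$ and satisfies (2.2) with $\alpha=1$ and $\delta_j=2^{-2^j}$. By Theorem 4.1(a), the corresponding set $E$ consists of strict local minimizers of order $3$ for a smooth problem satisfying EMFCQ.

Suppose that $E\setminus E_0$ is covered by countably many $C^\infty$ submanifolds of dimension at most $q$. By Sard's theorem, for almost every value of $(z_2,\dots,z_q)\in[0,1]^{q-1}$, the corresponding slices of all these manifolds are submanifolds of dimension at most one. The slice of $E$ is an arc with a dense set of corners. If it missed $E_0$, Baire's theorem would place a subarc inside one smooth curve, which is impossible.

Hence $E_0$ projects onto almost all of $[0,1]^{q-1}$, and $\mathcal H^{p-2}(E_0)>0$. For $p=2$ no slicing is needed, and the conclusion is $E_0\ne\emptyset$. In view of Theorem 3.3, this behavior cannot occur for finitely many $C^\infty$ constraints satisfying EMFCQ.

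**Example 4.2** (Finite order and qualification are both needed) Let $\Gamma$ be the graph of an $\alpha$-Hölder extension of $e_\alpha$ to $\mathbb R^q$, so that $\dim_H\Gamma>q$. Let $\sigma\ge0$ be a $C^\infty$ function of $w=(z,\xi)$ whose zero set is $\Gamma$.

For the unconstrained problem with $f(w)=\Lambda(z,\sigma(w))$, inequality (4.1) gives $\Delta(w,\bar w)>0$ for all $\bar w\in\Gamma$ and $w\ne\bar w$. Thus strictness without a finite order is not enough in Theorem 3.1(c).

For the problem with $f(w)=\Lambda(z,0)$ and the single constraint $\sigma(w)\le0$, every point of $\Gamma$ is a strict local minimizer of order $1/\alpha$. Thus the qualification cannot be omitted either.

**Example 4.3** (The class $C^m$ in Theorem 3.3 is optimal) We adapt Whitney's construction [24]. Let $m\ge2$ be an integer, and let $\Gamma\subset\mathbb R^n$ be the image of $e_{1/m}$. The inverse $\zeta$ of $e_{1/m}$ satisfies

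$$
c\|x-x'\|^m\le\|\zeta(x)-\zeta(x')\|\le C\|x-x'\|^m\quad\text{for all } x,x'\in\Gamma .
$$

By the Whitney extension theorem, $\zeta$ extends to a $C^{m-1,1}$ map whose derivatives of orders $1,\dots,m-1$ vanish on $\Gamma$. The upper bound then holds for all $x\in\mathbb R^n$ and $x'\in\Gamma$. The $m$th power $\rho$ of the regularized distance to $\Gamma$ is also of class $C^{m-1,1}$, and it is comparable to $\operatorname{dist}(\cdot,\Gamma)^m$ (see [25], Chapter VI, for both constructions).

Consider the unconstrained problem with $f=\Lambda(\zeta,\rho)$. For $\bar x\in\Gamma$, inequality (4.1) gives

$$
\|\zeta(x)-\zeta(\bar x)\|+\rho(x)\le C\Delta(x,\bar x).
$$

Let $x'$ be a nearest point of $\Gamma$ to $x$. Then both $\|x-x'\|^m$ and $\|\zeta(x')-\zeta(\bar x)\|$ are at most $C\Delta(x,\bar x)$. Therefore $\|x-\bar x\|^m\le C\Delta(x,\bar x)$. Every point of $\Gamma$ is thus a strict minimizer of order $m$ for $C^{m-1,1}$ data, although $\dim_H\Gamma=m(p-1)$.

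## 5 Conclusions

We have described the qualified strict local minimizers of finite order for semi-infinite problems with $C^\infty$ data and a compact semialgebraic index set. They lie on countably many smooth manifolds of dimension at most $p-1$, up to an exceptional set whose dimension bound $p-2$ is optimal. Uniform sets of such minimizers have finite $(p-1)$-dimensional measure. Up to auxiliary variables, their solution maps are exactly the rapidly approximable maps.

For finitely many constraints with a Lipschitz error bound, $C^m$ data give explicit regular equations for the minimizers of order $m$, while $C^{m-1,1}$ data do not suffice when $m\ge2$. We have not determined the least finite smoothness which gives the dimension bound $p-1$ for a semi-infinite problem with prescribed $n$, $p$, $d$ and $m$.
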